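# Momentum and Large Stepsizes Do Not Compound for Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\ell_2$-regularized logistic regression on separable data, two devices reduce the step complexity of gradient descent from $\kappa$ to $\sqrt\kappa$, where $\kappa$ is the condition number: momentum, and a large constant stepsize (Wu, Marion, and Bartlett, 2025). We ask what happens when both are used. Near the minimizer they compound, giving $\kappa^{1/4}$. We prove that globally they do not. Started from zero, with any constant stepsize and momentum, the heavy-ball and Nesterov methods need $\widetilde\Omega(\sqrt\kappa)$ steps in the worst case, even in dimension three with a constant margin. Conversely, both methods attain $\widetilde{\mathcal O}(\sqrt\kappa)$ along a whole curve of tunings joining the two known accelerations, for every sample size. On this curve the effective stepsize $\eta/(1-\beta)$ is $\widetilde\Theta(\sqrt\kappa)$, which is also the threshold for worst-case convergence.

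## 1 Introduction

Given data $(\mathbf x_i,y_i)_{i=1}^n$, let $z_i:=y_i\mathbf x_i$ and $\ell(u):=\ln(1+e^{-u})$. The objective of *$\ell_2$-regularized logistic regression* is
$$\tilde L(w):=L(w)+\frac\lambda2\|w\|^2,\qquad L(w):=\frac1n\sum_{i=1}^n\ell(z_i^\top w).$$
For bounded features its condition number is at most of order $\kappa:=1/\lambda$. We minimize it by the *momentum method*
$$w_{t+1}:=w_t+\beta(w_t-w_{t-1})-\eta\nabla\tilde L\big(w_t+\nu(w_t-w_{t-1})\big),\qquad w_0=w_{-1}=0,\tag{M}$$
where $\eta>0$ and $0\le\nu\le\beta<1$. This family contains Polyak's heavy ball ($\nu=0$), Nesterov's method ($\nu=\beta$), and gradient descent (GD, $\beta=0$).

Two very different tunings need only $\widetilde{\mathcal O}(\sqrt\kappa)$ steps. Nesterov's uses $\eta\approx1$ and $1-\beta\approx\kappa^{-1/2}$. Wu et al. (2025) showed that $\eta\approx\sqrt\kappa$ and $\beta=0$ does equally well when the data are separable and $n\lesssim\sqrt\kappa$. In that case GD first passes through an oscillatory phase, the *edge of stability* (EoS).

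The two mechanisms look unrelated. A large stepsize exploits the flatness of the objective near its minimizer, while momentum turns a rate $\eta\lambda$ into $\sqrt{\eta\lambda}$. One would therefore expect $\eta=\sqrt\kappa$ and $1-\beta=\kappa^{-1/4}$ to need $\widetilde{\mathcal O}(\kappa^{1/4})$ steps. Linearizing at the minimizer supports this prediction on every dataset with a constant margin. Do the accelerations really compound?

**Contributions.** They do not, but either can be exchanged for the other (Table 1).

1. For all $\beta\le1-\kappa^{-1/2}$, we prove a convergence bound that depends on the tuning only through the *effective stepsize* $\alpha:=\eta/(1-\beta)$. Hence **a whole curve of tunings attains $\widetilde{\mathcal O}(\sqrt\kappa)$**, for heavy ball as well as Nesterov's method, with no condition on $n$.
2. **No tuning improves on $\sqrt\kappa$ by more than a factor $\mathcal O(\sqrt{\ln\kappa})$.** For the tuning predicted above, six distinct points in $\mathbb R^3$ make every iterate misclassify part of the data.
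3. Together these give **a critical effective stepsize $\widetilde\Theta(\sqrt\kappa)$**. Both known accelerations operate at this threshold, which explains why their step complexities agree.

| $\eta$ | $1-\beta$ | worst-case steps | source |
|---|---|---|---|
| $1$ | $\kappa^{-1/2}$ | $\sqrt\kappa$, for $\nu=\beta$ | Nesterov (2018) |
| $\kappa^{1/2}$ | $1$ | $\sqrt\kappa$, for $n\lesssim\sqrt\kappa$ | Wu et al. (2025) |
| $\kappa^{1/2-a}$ | $\kappa^{-a}$, $0\le a\le\frac12$ | $\sqrt\kappa$, for all $\nu$ and $n$ | Theorem 1 |
| $\kappa^{1/2}$ | $\kappa^{-1/4}$ | no convergence | Theorem 3 |
| any | any | at least $\sqrt\kappa$ | Theorem 3 |

*Table 1. Step complexities at a small constant margin, up to logarithmic factors.*

**Terminology.** Fix $\lambda$, a tuning, and a class of datasets. The *worst-case step complexity* $T(\varepsilon)$ is the least $t_0$ such that $\tilde L(w_t)-\min\tilde L\le\varepsilon$ for all $t\ge t_0$ and all datasets in the class. It may be infinite.

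**Notation.** Set $\theta:=1-\beta$, $\Lambda:=\ln(1/\lambda)$, $v_t:=w_t-w_{t-1}$, and $w_\lambda:=\arg\min\tilde L$. For any sequence, $\bar x_t:=x_t+\nu(x_t-x_{t-1})$, so (M) evaluates gradients at $\bar w_t$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constant factors.

### 1.1 Related work

**Large stepsizes.** Wu et al. (2024) introduced the split-comparator analysis of the EoS phase for $\lambda=0$, which we adapt in Lemma 6. The length of that phase has since been bounded more sharply (Crawshaw and Liu, 2026; Gong and Li, 2026; Wen et al., 2026). Kale et al. (2026) avoid it by increasing the stepsize gradually. Tyurin (2025) related large-stepsize GD to the perceptron, a viewpoint that guides our construction. These results concern methods without momentum.

**Momentum.** For small steps and fixed $\beta$, momentum acts as a rescaling of time by $1/(1-\beta)$ (Kovachki and Stuart, 2021). On general smooth strongly convex functions heavy ball can cycle (Lessard et al., 2016). Goujaud et al. (2023) proved that every tuning is either slow or admits a cycle, and Fotopoulos et al. (2026) did so in one dimension. We borrow this "slow or trapped" strategy. Our lower bound also covers Nesterov's method, starts from zero, and uses only separable logistic objectives.

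A recent preprint (arXiv:2612.10227) accelerates heavy ball by tuning it to the Hessian's Lipschitz constant and the initial suboptimality. The new content of Theorem 1 is the range where the stepsize is large and $\beta$ is close to one.

**Cycles in logistic regression.** Meng et al. (2024) found cycles of GD below the local stability threshold on nonseparable data. Our data are separable.

## 2 Momentum and large stepsizes give the same acceleration

**Assumption 1** (Bounded and separable data). There is a unit vector $w^*$ such that $\|z_i\|\le1$ and $z_i^\top w^*\ge\gamma>0$ for all $i$.

The gradient potential $G(w):=\frac1n\sum_i|\ell'(z_i^\top w)|\le1$ then satisfies
$$\gamma G\le\langle-\nabla L,w^*\rangle\le\|\nabla L\|\le G,\qquad\|\nabla^2L\|\le G,\qquad G(w')\le e^{\|w'-w\|}G(w).\tag{1}$$
The last two facts follow from $\ell''\le|\ell'|$. Comparing $w_\lambda$ with $\Lambda w^*/\gamma$ gives $\|w_\lambda\|\lesssim\Lambda/\gamma$. Since $\nabla L(w_\lambda)=-\lambda w_\lambda$, the eigenvalues of $\nabla^2\tilde L(w_\lambda)$ lie between $\lambda$ and $\mathcal O(\lambda\Lambda/\gamma^2)$.

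### 2.1 Trading stepsize for momentum

Our first result is proved in Appendix A.

**Theorem 1** (Convergence with a large effective stepsize). *Under Assumption 1, there is $C_1>1$, depending only on $\gamma$, with the following property. Suppose that $\lambda\le1/C_1$,*
$$0\le\nu\le\beta\le1-\sqrt\lambda,\qquad\text{and}\qquad1\le\alpha\le\frac1{\sqrt{C_1\lambda\Lambda}}.$$

- ***Phase transition.*** *There is $s\le C_1\Lambda/(\alpha\lambda)$ such that $\|v_t\|\le1/\Lambda$ for all $t\ge s$.*
- ***Linear convergence.*** *For all $t\ge s$,*
$$\tilde L(w_t)-\min\tilde L\le12\lambda^{-2}e^{-\alpha\lambda(t-s)/12}.$$

Taking the largest allowed $\alpha$ gives the curve in Table 1.

**Corollary 2** (A curve of accelerated tunings). *For small $\lambda$ and any $0\le\nu\le\beta\le1-\sqrt\lambda$, the stepsize $\eta=(1-\beta)/\sqrt{C_1\lambda\Lambda}$ gives*
$$T(\varepsilon)\lesssim\sqrt{\kappa\ln\kappa}\,\ln(\kappa/\varepsilon)$$
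*over all datasets with margin $\gamma$, for every $\varepsilon\le1$. The constant depends only on $\gamma$.*

### 2.2 A lower bound for every tuning

Our second result is proved in Appendix B.

**Theorem 3** (No compounding). *There are absolute constants $\gamma_0>0$ and $C_2>1$ with the following property. Consider the datasets in $\mathbb R^3$ that satisfy Assumption 1 with margin $\gamma_0$. Let $\lambda\le1/C_2$ and $\varepsilon\le\lambda^{12}$, and take any $\eta>0$ and $0\le\nu\le\beta<1$.*

- ***Step complexity.*** *We have*
$$T(\varepsilon)\ge\frac1{C_2}\sqrt{\frac{\kappa}{\ln\kappa}}\,\ln\frac1\varepsilon .$$
- ***Faster tunings fail.*** *If $\min\{1-\beta,\,\alpha\lambda\}\ge C_2\sqrt{\lambda\Lambda}$, then $T(\varepsilon)=\infty$.*
- ***Permanent misclassification.*** *If in addition $\eta\lambda\le1/C_2$, then for every $n\ge1/\lambda$ the class contains a dataset of size $n$, with at most six distinct points, on which one point is misclassified by every $w_t$ with $t\ge1$. Moreover, $L(w_t)\ge1$ for all $t\ge\sqrt\kappa$.*

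**A global obstruction.** The classical $\sqrt\kappa$ lower bounds rely on ill-conditioned quadratics. Here the condition number at the minimizer is $\mathcal O(\ln\kappa)$, so they do not apply. The fast tunings fail because they never reach the flat region.

**A limitation.** The hard dataset depends on $\lambda$ and on the tuning. Theorem 3 is therefore a worst-case statement. It does not describe a fixed dataset as $\lambda\to0$, which is the setting of the conjecture in Wu et al. (2025).

### 2.3 Technical overview

**Intuition for Theorem 1.** With momentum, reaching a flat region is not enough, because the stored velocity may carry the iterate out again. The usual energy is too large to bound the speed. We replace it by a potential $Q_t$, which measures the objective against an exponential average of past tangent planes instead of against its minimum. This potential is nonincreasing up to discretization errors.

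Those errors could accumulate over a long run. A second inequality bounds every future average of $Q$ by roughly its present value. This limits growth over $t$ steps to a factor $(t/\theta)^{\mathcal O(1/\Lambda)}$, which is constant over polynomial horizons.

**Intuition for Theorem 3.** At large scales, a point exerts a constant force when misclassified and almost none otherwise. A rare point acts as gravity on two coordinates, and two frequent points act as floors. Each coordinate bounces with period $N$ and lands at speed about $\kappa/N^2$. When this speed is much larger than $\ln\kappa$, one step jumps over the curved part of the loss, and the coordinate receives a full kick.

The two coordinates bounce in antiphase. One of them is always high, which keeps the rare point misclassified. Three further points steer the iterate from zero into this motion.

## 3 A critical threshold on the effective stepsize

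Theorems 1 and 3 locate the boundary of convergence within a factor $\mathcal O(\ln\kappa)$.

**Corollary 4** (The critical effective stepsize). *Fix $\gamma\le\gamma_0$, let $\lambda$ be small, and let $0\le\nu\le\beta\le1-C_2\sqrt{\lambda\Lambda}$. Over all datasets with margin $\gamma$, and for $\varepsilon\le\lambda^{12}$:*

- *$T(\varepsilon)<\infty$ if $1\le\alpha\le\sqrt{\kappa/(C_1\ln\kappa)}$;*
- *$T(\varepsilon)=\infty$ if $\alpha\ge C_2\sqrt{\kappa\ln\kappa}$.*

Thus momentum lowers the largest safe stepsize by the same factor by which it speeds up convergence. For example, with the standard coupling $\beta=1-\sqrt{\eta\lambda}$, Theorem 3 already rules out $\eta\ge C_2^2\ln\kappa$. Its third part also applies to the choice $\lambda=1/n$ used in the statistical analysis of Wu et al. (2025).

## 4 Concluding remarks

On separable logistic regression, Nesterov's tuning and large-stepsize GD are the endpoints of one curve of tunings, each optimal within (M) up to logarithmic factors. Two questions remain. One is to close the logarithmic gap. The other is whether the barrier holds for every time-invariant linear method with longer memory. Our lower bound does not cover time-varying or adaptive parameters.

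## A The upper bound

Hidden constants in this appendix depend only on $\gamma$. Let $\rho:=\rho_0/\Lambda$, where $\rho_0\le1$ is small compared with those constants. Take $C_1$ large enough that $\alpha^2\lambda\le\rho$ and $\sqrt\lambda\,\Lambda\le\rho$. Then
$$\alpha\lambda\le\sqrt\lambda\le\min\{\theta,\rho\},\qquad\alpha^2\lambda\le\eta,\qquad\alpha\lambda\|w_\lambda\|\lesssim\rho.$$
Write $g_t:=\nabla\tilde L(\bar w_t)$ and $G_t:=G(\bar w_t)$, so that $v_{t+1}=\beta v_t-\eta g_t$.

### A.1 Basic lemmas

In the spirit of Nesterov's estimate sequences, define affine functions by $\mu_0\equiv\min\tilde L$ and
$$\mu_{t+1}(u):=\beta\mu_t(u)+\theta\big(\tilde L(\bar w_t)+\langle g_t,u-\bar w_t\rangle\big).$$
By induction, $\mu_t\le\tilde L$ and $\nabla\mu_t=-v_t/\alpha$. Set
$$B_t:=\eta\big(\tilde L(w_t)-\mu_t(w_t)\big),\qquad Q_t:=B_t+\tfrac12\|v_t\|^2,\qquad K_t:=\eta\big(\tilde L(w_t)-\min\tilde L\big)+\tfrac12\|v_t\|^2.$$
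Let $\mathsf D(u,w):=\tilde L(u)-\tilde L(w)-\langle\nabla\tilde L(w),u-w\rangle$. The discretization errors are $e_r:=\eta\,\mathsf D(w_{r+1},\bar w_r)\ge0$ and $e_{a,t}:=\sum_{r=a}^{t-1}e_r$.

**Lemma 5** (Two potentials). *For all $a<t$,*
$$\beta Q_t+\theta\sum_{r=a+1}^tQ_r\le\big(2+\theta(t-a)\big)Q_a+2e_{a,t},\tag{2}$$
$$K_t\le K_a+e_{a,t},\qquad\theta\sum_{r=a}^tK_r\le\frac{5\theta}{\alpha\lambda}K_a+2e_{a,t},\tag{3}$$
$$\|v_t\|+\alpha\lambda\|w_t-w_\lambda\|\le5\sqrt{\min\{Q_t,K_t\}}.\tag{4}$$

*Proof.* By convexity, for every $u$,
$$\eta\big(\tilde L(w_{r+1})-\tilde L(u)\big)\le\langle\beta v_r-v_{r+1},\,w_{r+1}-u\rangle+e_r.\tag{5}$$
The definition of $\mu_{r+1}$ gives
$$B_{r+1}=\beta\Big(B_r+\eta\big(\tilde L(w_{r+1})-\tilde L(w_r)\big)+\theta\langle v_r,v_{r+1}\rangle\Big)+\theta e_r.$$
By (5) with $u=w_r$, this is at most $\beta B_r+\beta\langle v_r-v_{r+1},v_{r+1}\rangle+e_r$. Hence $\theta B_{r+1}+\beta Q_{r+1}\le\beta Q_r+e_r$, and summing gives
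$$\beta Q_t+\theta\sum_{r=a+1}^tB_r\le Q_a+e_{a,t}.\tag{6}$$
Summing (5) with $u=w_r$ also gives
$$\theta\sum_{r=a+1}^t\|v_r\|^2\le\tfrac12\|v_a\|^2+\eta\big(\tilde L(w_a)-\tilde L(w_t)\big)+e_{a,t}.$$
Since $\tilde L(w_t)\ge\mu_a(w_t)$, the middle term is at most
$$B_a+\theta\langle v_a,w_t-w_a\rangle\le B_a+\frac\theta2\sum_{r=a+1}^t\big(\|v_a\|^2+\|v_r\|^2\big).$$
Thus $\frac\theta2\sum_{r=a+1}^t\|v_r\|^2\le(1+\theta(t-a))Q_a+e_{a,t}$. Adding (6) proves (2).

The inner product in (5) is at most $\frac12\|w_r+\beta v_r-u\|^2-\frac12\|w_{r+1}-u\|^2$. Define
$$E_r:=\eta\big(\tilde L(w_r)-\min\tilde L\big)+\tfrac12\|\theta(w_r-w_\lambda)+\beta v_r\|^2.$$
The choices $u=w_r$ and $u=\beta w_r+\theta w_\lambda$ yield
$$K_{r+1}\le K_r-\tfrac\theta2\|v_r\|^2+e_r,\qquad E_{r+1}\le E_r-\theta\eta\big(\tilde L(w_r)-\min\tilde L\big)+e_r.$$
Strong convexity gives $E_a\le(2+2\theta/(\alpha\lambda))K_a$. Summing and using $\alpha\lambda\le\theta$ proves (3).

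Finally, let $d:=\alpha\lambda\|w_t-w_\lambda\|$. Strong convexity and $\alpha^2\lambda\le\eta$ give $d^2\le2K_t$. Together with $\min\tilde L\ge\mu_t(w_\lambda)$, they also give $d^2/2\le B_t+\|v_t\|d$, so $d^2\le8Q_t$. This proves (4). ∎

The next lemma finds a step at which $Q$ is small. It combines the comparator of Wu et al. (2024) with the auxiliary sequence of Ghadimi et al. (2015).

**Lemma 6** (Leaving the EoS phase). *Let $m:=\lceil1/(\alpha\lambda\rho)\rceil$. There is $s\in[m,2m)$ with $\alpha G_s\lesssim\rho$, $Q_s\lesssim\rho^2$, and $K_s\le\eta/\lambda$.*

*Proof.* Let $\hat w_t:=w_t+(\beta/\theta)v_t$ and $\bar w_{-1}=g_{-1}=0$. Direct substitution shows that
$$\hat w_{t+1}=\hat w_t-\alpha g_t,\qquad\hat w_t-\bar w_t=\tfrac\beta\theta(\bar w_t-\bar w_{t-1})+\nu\alpha g_{t-1}.$$
Expand $\|\hat w_{t+1}-u\|^2$ and sum over $t<2m$. Convexity gives $\sum_t\langle g_t,\bar w_t-\bar w_{t-1}\rangle\ge-\tilde L(0)\ge-1$, so
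$$2\alpha\sum_t\langle g_t,\bar w_t-u\rangle\le\|u\|^2+\frac{2\alpha}\theta+3\alpha^2\sum_t\|g_t\|^2.$$
Take $u:=(\Lambda+4\alpha)w^*/\gamma$. By (1), convexity, and $L(\Lambda w^*/\gamma)\le\lambda$,
$$\langle g_t,\bar w_t-u\rangle\ge4\alpha G_t-\lambda+\tfrac\lambda2\big(\|\bar w_t\|^2-\|u\|^2\big),\qquad\|g_t\|^2\le2G_t+2\lambda^2\|\bar w_t\|^2.$$
Since $12\alpha\lambda\le1$, we obtain
$$\frac1{2m}\sum_{t<2m}\Big(2\alpha G_t+\frac\lambda2\|\bar w_t\|^2\Big)\le\frac{\|u\|^2}{2\alpha m}+\frac1{\theta m}+\lambda\|u\|^2+2\lambda\lesssim\rho.$$

Let $\Gamma_t:=\alpha(G_t+\lambda\|\bar w_t\|)\ge\alpha\|g_t\|$. Its average over $t<2m$ is $\lesssim\rho$, because $2\alpha\lambda\|\bar w_t\|\le\alpha^2\lambda+\lambda\|\bar w_t\|^2$. The same holds for $Y_t:=\theta\sum_{j\le t}\omega^{t-j}\Gamma_j$, where $\omega:=1-\theta/2\ge\sqrt\beta$. Choose $s\in[m,2m)$ with $\Gamma_s+Y_s\lesssim\rho$.

For $1\le j\le s$ we have $\|v_j\|\le Y_{j-1}\lesssim\rho\,\omega^{j-s}$. Hence $\|w_s-\bar w_j\|\lesssim\rho\,\omega^{j-s}/\theta$ for $0\le j\le s$, and (1) gives $\alpha\|\nabla\tilde L(w_s)\|\lesssim\rho$. Unrolling $\mu_s$,
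$$B_s=\eta\beta^s\big(\tilde L(w_s)-\min\tilde L\big)+\alpha\theta^2\sum_{j<s}\beta^{s-1-j}\,\mathsf D(w_s,\bar w_j).$$
The first term is $\lesssim\rho^2$, since $\beta^s\le\lambda$, $\eta\le\alpha^2$, and $\tilde L(w_s)-\min\tilde L\le\|\nabla\tilde L(w_s)\|^2/(2\lambda)$. For the second, convexity gives
$$\mathsf D(w_s,\bar w_j)\le\big(\|\nabla\tilde L(w_s)\|+\|g_j\|\big)\|w_s-\bar w_j\|,$$
so that term is $\lesssim\rho\theta\sum_j\omega^{s-j}(\rho+\Gamma_j)\lesssim\rho^2$. Thus $Q_s\lesssim\rho^2$. Finally, $\|\nabla\tilde L(w_s)\|\le1$, $\|v_s\|\le1$, and $\eta\ge\lambda$ give $K_s\le\eta/\lambda$. ∎

Fix this $s$, and a constant $C_0\ge1$ depending only on $\gamma$ such that $15\sqrt{Q_s}\le C_0\rho$. Call step $r$ *calm* if
$$\|v_r\|+\alpha\lambda\|w_r-w_\lambda\|\le C_0\rho.$$

**Lemma 7** (Absorbing the errors). *Suppose that steps $s,\dots,t-1$ are calm. Then for $X\in\{Q,K\}$ and $s\le a<t$,*
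$$e_{a,t}\lesssim\rho\Big(X_a+\theta\sum_{r=a+1}^tX_r\Big).$$

*Proof.* Let $k:=\lceil1/\theta\rceil$. At a calm step, $\alpha\lambda\|\bar w_r\|\lesssim\rho$. Projecting the update on $w^*$ gives
$$\gamma\eta G_r\le\langle v_{r+1}-v_r,w^*\rangle+\theta\big(\|v_r\|+\alpha\lambda\|\bar w_r\|\big).$$
By telescoping, $\sum_{r\in J}\eta(G_r+\lambda)\lesssim\rho$ for every interval $J\subseteq[s,t-2]$ with at most $2k$ elements. This extends to $J\subseteq[s,t-1]$: if $t-1=s$, use Lemma 6, and otherwise $G_{t-1}\le3G_{t-2}$ by (1). In particular, $\|v_t\|\lesssim\rho$.

For $s\le r<t$ we therefore have $\|w_{r+1}-\bar w_r\|\le1$. Taylor's theorem and (1) give
$$e_r\lesssim\eta(G_r+\lambda)\big(\|v_r\|^2+\|v_{r+1}\|^2\big).$$
Let $s\le i<j\le t$ with $j-i\le2k$, and put $X^*:=\max_{i\le r\le j}X_r$. Then $e_{i,j}\lesssim\rho X^*$, while (2) or (3) gives $X^*\le6X_i+2e_{i,j}$. Since $\rho$ is small, $e_{i,j}\lesssim\rho X_i$.

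Split $[a,t)$ into consecutive blocks of $k$ indices, the last possibly shorter. The first block contributes $\lesssim\rho X_a$. Each later block contributes $\lesssim\rho X_i$ for every $i$ in the preceding block. Averaging over these $i$ and summing over blocks proves the claim. ∎

### A.2 Proof of Theorem 1

We show by induction that every step $t\ge s$ is calm. Step $s$ is calm by (4). Suppose that steps $s,\dots,t-1$ are calm.

By (3) and Lemma 7, $\sum_{r=a}^tK_r\le12K_a/(\alpha\lambda)$ for $s\le a\le t$. These tail sums therefore shrink by a factor $1-\alpha\lambda/12$ whenever $a$ increases by one. With $K_s\le\eta/\lambda$, this gives
$$K_t\le12\eta\lambda^{-2}e^{-\alpha\lambda(t-s)/12}.\tag{7}$$
If $t-s\ge\lambda^{-2}$, then (7) and (4) show that step $t$ is calm.

Otherwise we use a self-improvement argument in the style of Gehring's lemma. For $s\le a<t$, set
$$S_a:=\frac\beta\theta Q_t+\sum_{r=a+1}^tQ_r,\qquad\tau_a:=t-a+\frac3\theta.$$
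By (2) and Lemma 7, $(1-\sigma)S_a\le\tau_aQ_a$, where $\sigma\le1/2$ is a constant multiple of $\rho$. For $s<a<t$, Bernoulli's inequality gives
$$S_{a-1}=S_a+Q_a\ge S_a\Big(1+\frac{1-\sigma}{\tau_a}\Big)\ge S_a\Big(\frac{\tau_{a-1}}{\tau_a}\Big)^{1-\sigma}.$$
So $S_a/\tau_a^{1-\sigma}$ is nonincreasing in $a$. As $S_{t-1}=Q_t/\theta$ and $1\le\tau_{t-1}\le4/\theta$,
$$\frac{Q_t}4\le\frac{S_{t-1}}{\tau_{t-1}^{1-\sigma}}\le\frac{S_s}{\tau_s^{1-\sigma}}\le2\tau_s^\sigma Q_s.$$
Since $\tau_s\le\lambda^{-3}$, a small $\rho_0$ ensures $\tau_s^\sigma\le9/8$. Hence $Q_t\le9Q_s$, and step $t$ is calm by (4).

This completes the induction. Calmness gives the first claim of the theorem, and (7) gives the second. ∎

## B The lower bound

Hidden constants in this appendix are absolute, and its local notation is independent of Appendix A. Put $\delta:=\eta\lambda$, $b:=\beta-\delta\nu$, and
$$(\mathcal Hx)_t:=x_{t+1}-(1+b-\delta)x_t+bx_{t-1}.$$
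Then (M) reads $(\mathcal Hw)_t=-\eta\nabla L(\bar w_t)$. In Sections B.1–B.3 we assume $\delta\le\delta_0$, where $\delta_0$ is a small absolute constant on which the hidden constants do not depend. In particular, $0\le b<1$.

### B.1 Basic lemmas

The roots $\zeta_1,\zeta_2$ of $\zeta^2-(1+b-\delta)\zeta+b$ satisfy $(1-\zeta_1)(1-\zeta_2)=\delta$. They are either complex conjugates, or real with $b\le\zeta_2\le\zeta_1<1$. Define
$$\tau:=\frac1{1-|\zeta_1|},\qquad h_t:=\eta\sum_{i+j=t-1}\zeta_1^i\zeta_2^j,\qquad H_t:=\sum_{s=1}^th_s,\qquad a_t:=1-\lambda H_t.$$
The solution of $\mathcal Hx=\eta u$ with $x_0=x_{-1}=0$ is $x_t=\sum_{s<t}h_{t-s}u_s$. The sequence $a$ solves $\mathcal Ha=0$ with $a_0=a_{-1}=1$.

Let $k_t:=\sum_{i<t}b^i$, and let $N$ be the largest even integer with $\delta Nk_N\le10^{-5}$. Decreasing $\delta_0$ makes $N$ larger than any prescribed constant, and we use this freely. The height and speed of a bounce will be of order
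$$A:=\eta k_N\asymp\frac1{\lambda N},\qquad V:=\frac AN.$$
Note that $V\le\eta\le A$.

**Lemma 8** (Linear response).

1. *$|1-\zeta_1|\le1/(50N)$ and $50N\le\tau\le2/\theta+1/(\alpha\lambda)$. If the roots are real, then $\tau\lesssim N$.*
2. *$|h_t|\lesssim Ae^{-t/(2\tau)}$, $|a_t|\lesssim1$, and $|H_t|\lesssim A\min\{t,N\}$.*
3. *$0.9\,\eta k_t\le h_t\le\eta k_t$ for $t\le N$.*

*Proof.* We have $|1-\zeta_2|\ge\max\{\sqrt\delta,(1-b)/2\}$, so $|1-\zeta_1|\le\min\{\sqrt\delta,2\delta/(1-b)\}$. With $k_N\ge\frac12\min\{N,1/(1-b)\}$, this gives $|1-\zeta_1|\le1/(50N)$ and $\tau\ge50N$. For complex roots, $\tau\le2/(1-b)\le2/\theta$. For real roots, $\tau\le(1-b)/\delta$, which is at most both $1+1/(\alpha\lambda)$ and $1/(\delta k_N)\lesssim N$.

Next we claim that
$$|h_t|\lesssim\frac{\eta}{|1-\zeta_2|}\,e^{-t/(2\tau)}.$$
If $|\zeta_1-\zeta_2|\ge|1-\zeta_2|/4$, this follows from $h_t=\eta(\zeta_1^t-\zeta_2^t)/(\zeta_1-\zeta_2)$. Otherwise $\tau\le2/|1-\zeta_2|$. For real roots this is immediate, and for complex roots it follows from $1-b=2-\zeta_1-\zeta_2-\delta\ge\sqrt\delta$. The claim then follows from $|h_t|\le\eta t|\zeta_1|^{t-1}$. Now part 2 follows from
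$$\frac{\eta}{|1-\zeta_2|}=\frac{|1-\zeta_1|}{\lambda}\lesssim A,\qquad a_t=\zeta_1^t+\zeta_2(1-\zeta_1)\frac{h_t}\eta.$$

Part 3 follows by induction from $h_t=\eta k_t-\delta\sum_{s<t}k_{t-s}h_s$. ∎

Set
$$D:=10^{-6}V,\qquad\iota:=\frac{200D}A=\frac{2\cdot10^{-4}}N,\qquad\Delta:=\frac D2\big(1-|\zeta_1|^N\big).$$
Since $N\le\tau$,
$$\Delta\gtrsim\frac A\tau\gtrsim\frac1{\lambda\tau^2}.\tag{8}$$

A flight of duration $M\in[N,5N]$ under the force $-1/N$ is modeled by
$$\psi_t:=\frac\eta N\cdot\frac{Mk_t/k_M-t}{1-b}=\frac{\eta}{Nk_M}\sum_{i=0}^{t-1}\sum_{j=t}^{M-1}b^ik_{j-i}.$$
This sequence is concave, vanishes at $0$ and $M$, and satisfies $\psi_{M-1}\le\psi_1$. The bounds $k_M(j-i)/M\le k_{j-i}\le k_M$ and Chebyshev's sum inequality in $i$ give
$$\frac V4\min\{t,M-t\}\le\frac{\eta k_t(M-t)}{2N}\le\psi_t\le\frac{\eta k_t(M-t)}N\le5V(M-t).\tag{9}$$

**Lemma 9** (One flight). *Fix $|x_0|,|x_M|\le3V$ and $\varphi_t\in[1/N,1/N+\iota]$. The equations $(\mathcal Hx)_t=-\eta\varphi_t$, $0<t<M$, have a unique solution. It satisfies $|x_t|\le26A$ and*
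$$x_t=I_t+\pi_t,\qquad I_t:=x_0+(x_M-x_0)k_t/k_M,\qquad|\pi_t-\psi_t|\le10^{-3}\psi_t.$$
*If also $x_0\in\{0,x_M\}$ and $x_M\ge\nu V/5-2D$, then $\bar x_t\ge\frac V{20}\min\{t,M-t\}$ for $0<t<M$.*

*Proof.* Consider $\delta-\mathcal H$ with zero boundary values. If $(\delta-\mathcal H)\pi\ge0$, then $\pi_{t+1}-\pi_t\le b(\pi_t-\pi_{t-1})$. Once an increment is nonpositive, all later ones are, so $\pi\ge0$. Thus $\delta-\mathcal H$ has an entrywise nonnegative inverse $\mathcal R$. One checks that $(\delta-\mathcal H)I=0$ and $\mathcal R(\eta/N)=\psi$.

The equations become $\pi=\mathcal R(\eta\varphi+\delta(I+\pi))$. This map is a contraction in the maximum norm, since $\delta\|\mathcal R\|_\infty\le25\delta Nk_N<1$. It preserves the box $|\pi-\psi|\le10^{-3}\psi$, because there $\delta|I+\pi|\le26\delta A\le3\cdot10^{-4}\eta/N$. This proves the first claim.

Concavity gives $\psi_{t-1}\le\frac{M-t+1}{M-t}\psi_t$, so
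$$\bar\pi_t\ge\Big(1-\frac\nu{M-t}-0.004\Big)\psi_t.$$
Under the extra conditions, $\bar I_t$ is $x_M$ times a factor in $[0,2]$, and this factor is at least $1/2$ at $t=M-1$. So $\bar I_t\ge-4D$, and (9) settles $t\le M-2$. At the remaining step,
$$\bar x_{M-1}\ge(1-\nu)V/4-0.02V+\nu V/10-4D\ge V/20.\qquad∎$$

### B.2 Fast tunings are trapped

Let $T_*:=c_*/\sqrt{\lambda\Lambda}$ for a small absolute constant $c_*$.

**Proposition 10.** *If $\delta\le\delta_0$ and $\tau\le T_*$, then the dataset described in the third part of Theorem 3 exists.*

*Proof.* We design an ideal trajectory, choose data that generate it, and show that (M) follows it forever.

**A periodic bounce.** Apply Lemma 9 with $M=N$, $x_0=x_N=p\in[0,2V]$, and $\varphi_t=1/N+\iota\mathbf 1\{t=N/2\}$. Extend the solution to an $N$-periodic sequence $P$. Then $\bar P_0=p-\nu\pi_{N-1}$, where $V/5\le\pi_{N-1}\le1.001V$. By continuity we can choose $p\in[\nu V/5,2V]$ so that $\bar P_0=D-\Delta$.

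Define $q$ by $(\mathcal HP)_0=\eta(q-1/N)$. Summing $\mathcal HP$ over a period gives $q=1+\iota+\lambda\sum_{t=0}^{N-1}P_t\in[1,1.01]$.

We add a decaying term, so that only the first landing goes below zero:
$$X_t:=P_t-D\,\mathrm{Re}\frac{\zeta_1^t}{1+\nu-\nu/\zeta_1}.$$
Then $\mathcal HX=\mathcal HP$ and $\bar X_t=\bar P_t-D\,\mathrm{Re}\,\zeta_1^t$. By Lemma 8, $|X_t-P_t|\le2D$ for $t\ge-N$. Moreover,
$$\bar X_0=-\Delta,\qquad\Delta\le\bar X_{kN}\le2D\quad(k\ge1).\tag{10}$$

**Launching from zero.** Let $M_1:=4N$, $M_2:=9N/2$, and $\mathcal K_j:=\{M_j+kN:k\ge0\}$. For $j=1,2$, define $x^j$ on $[0,M_j]$ by Lemma 9 with
$$x^j_0=0,\qquad x^j_{M_j}=X_0,\qquad\varphi_t=1/N+\iota\mathbf 1\{t\in\mathcal K_{3-j}\}.$$
Set $x^j_{-1}:=0$, and $x^j_t:=X_{t-M_j}$ for $t\ge M_j$. With $q_j:=(x^j_{M_j-1}-X_{-1})/\eta$, we have $\mathcal Hx^j=\eta u^j$, where $u^j_0=x^j_1/\eta$ and
$$u^j_t=-\frac1N+q\mathbf 1\{t\in\mathcal K_j\}-\iota\mathbf 1\{t\in\mathcal K_{3-j}\}+bq_j\mathbf 1\{t=M_j\}\qquad(t\ge1).\tag{11}$$
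Also $\bar x^j_{M_j}=-\Delta-\nu\eta q_j$.

Take $\psi$ with $M=M_j$. We have $x^j_{M_j-1}\le p+2D+1.001\psi_{M_j-1}$ and $X_{-1}\ge p+V/5-2D$. Hence $\eta q_j\le\min\{1.001\psi_1,6V\}$. Moreover,
$$0.999\psi_1-2D\le x_1^j\le1.001\psi_1+3V,\qquad1.9\le\psi_1/\eta\le4.5.$$
Writing $q_j^\pm:=\max\{\pm q_j,0\}$, we conclude that
$$l_j:=2u^j_0-q+\iota-bq_j^++1/N\in[0.8,16].$$

**The negative part of $q_j$ is negligible.** For $-N\le t\le0$, let $d_t:=x^j_{M_j+t}-X_t$. Then $d_0=0$ and $d_{-1}=\eta q_j$, and $d_{-N}\ge A/4$ by (9). In the interior, $(\mathcal Hd)_t=\eta\iota\mathbf 1\{j=1,\ t=-N/2\}$.

The Wronskian $\Omega_t:=d_th_{t+N-1}-d_{t-1}h_{t+N}$ satisfies $\Omega_{t+1}=b\,\Omega_t+h_{t+N}(\mathcal Hd)_t$. Unrolling from $t=1-N$ to $t=0$ gives
$$q_jh_N=b^{N/2-1}\big(b^{N/2}d_{-N}-\iota h_{N/2}\mathbf 1\{j=1\}\big).$$
Thus $q_2\ge0$. If $q_1<0$, then Lemma 8 gives $b^{N/2}\le4\iota$ and $|q_1|\lesssim\iota^{3/2}$. In that case the roots are real, since complex roots have $b^{N/2}=|\zeta_1|^N\ge0.98$. So $\tau\lesssim N$ and $\Delta\gtrsim V$. In every case,
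$$Aq_1^-\lesssim\Delta/\sqrt N.\tag{12}$$
In particular, $-7V\le\bar x^j_{M_j}\le-\Delta/2$.

**The dataset.** Let $\xi\in(0,1]$ be a small absolute constant. Define a third coordinate, started from rest, by $\mathcal Hx^3=\eta u^3$ with $u^3_0=\xi/(2N)$ and $u^3_t=\xi/N$ for $t\ge1$. Lemma 8 gives $|\bar x^3_t|\lesssim\xi V\min\{t,N\}$. Write $x=(x^1,x^2,x^3)$ and $u=(u^1,u^2,u^3)$, and take these points:

| point $z$ | weight | steps $t\ge1$ at which it is active |
|---|---|---|
| $\frac12(q,-\iota,0)$ | $2$ | $\mathcal K_1$ |
| $\frac12(-\iota,q,0)$ | $2$ | $\mathcal K_2$ |
| $(1,0,0)$ | $bq_1^+$ | $M_1$ |
| $(0,1,0)$ | $bq_2^+$ | $M_2$ |
| $\frac12(-1,-1,\xi)$ | $2/N$ | all |
| $\frac1{24}(l_1,l_2,0)$ | $24$ | none |

All points have norm at most one, and the total weight $W$ lies in $[28,40]$. The direction $(1,1,3/\xi)$ separates them with margin at least $\gamma_0:=\xi/60$.

Half the weighted sum of all points equals $u_0$. For $t\ge1$, by (11), the weighted sum of the active points equals $u_t$, apart from an error $bq_1^-$ at $t=M_1$.

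**The sign pattern.** We claim that for $t\ge1$, the margin $z^\top\bar x_t$ is negative exactly when $z$ is active, and always has magnitude $\gtrsim\Delta$. By Lemma 9, $|\bar x^j_t|\le80A$, and for $t\notin\mathcal K_j$,
$$\bar x^j_t\ge\frac V{21}\operatorname{dist}\big(t,\{0\}\cup\mathcal K_j\big).$$
For $t\in\mathcal K_j$ we have $-7V\le\bar x^j_t\le2D$ and $\bar x^{3-j}_t\ge A/50$. Therefore:

- *Rows 1–2.* The quantity $q\bar x^j_t-\iota\bar x^{3-j}_t$ is at most $-D$ on $\mathcal K_j$ and at least $0.03V$ elsewhere.
- *Rows 3–4.* The claim follows from (10), the bound on $\bar x^j_{M_j}$, and the last display.
- *Row 5.* We have $\bar x^1_t+\bar x^2_t\ge\frac V{100}\min\{t,N\}$. For $t\ge N$ this holds because one of the two distances is at least $N/4$. For small $\xi$, the margin is thus at most $-\frac V{400}\min\{t,N\}$.
- *Row 6.* Off the landing times, both coordinates are at least $V/21$. At a landing, $l_1\bar x^1_t+l_2\bar x^2_t\ge0.8A/50-112V\ge V$.

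**The true iterates.** Choose multiplicities so that each point's share of the $n$ examples is within $6/n$ of its weight divided by $W$. We prove by induction that $\|w_t-x_t/W\|\le c_1\Delta$, for a small absolute constant $c_1$.

Suppose this holds before step $t$. Then at each $\bar w_s$ with $1\le s<t$, every margin has the designed sign and magnitude at least $c_1\Delta$. Recall that $\big||\ell'(r)|-\mathbf 1\{r<0\}\big|\le e^{-|r|}$ and $|\ell'(0)|=1/2$. So for $0\le s<t$,
$$\|\nabla L(\bar w_s)+u_s/W\|\lesssim1/n+e^{-c_1\Delta}+q_1^-\mathbf 1\{s=M_1\}.$$
By (8) and $\tau\le T_*$, a small $c_*$ ensures $e^{-c_1\Delta}\le\lambda$. Convolving with $h$, and using Lemma 8, (8), and (12),
$$\|w_t-x_t/W\|\lesssim A\tau\lambda+\Delta/\sqrt N\lesssim\Delta\big(\lambda\tau^2+N^{-1/2}\big).$$
This is at most $c_1\Delta$ when $c_*$ and $\delta_0$ are small, which closes the induction.

The fifth point therefore has margin at most $-cV\min\{t,N\}$ at $\bar w_t$, for an absolute $c>0$. Since $w_t=(\bar w_t+\nu w_{t-1})/(1+\nu)$, induction gives the same bound at $w_t$ with $c/2$ in place of $c$. This point's share of the data is $\gtrsim1/N$. For $t\ge N$ we get $L(w_t)\gtrsim V\gtrsim\Lambda/c_*^2$, so $L(w_t)\ge1$. Finally, $N\le\tau\le\sqrt\kappa$. ∎

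### B.3 The other tunings are slow

**Proposition 11.** *If $\delta\le\delta_0$, $\tau>T_*$, $\lambda$ is small, and $\varepsilon\le\lambda^{12}$, then $T(\varepsilon)>m:=\lfloor T_*\ln(1/\varepsilon)/48\rfloor$.*

*Proof.* Let $\epsilon_m:=e^{-4m/T_*}/(4m)$. We first show that $\max\{|a_m|,|a_{m+1}|\}\ge\epsilon_m$. If $\delta m^2\le1/2$, then $|h_t|\le\eta t$ gives $a_m\ge1/2$. Otherwise use
$$a_{m+1}-\zeta_2a_m=\zeta_1^{m+1}(1-\zeta_2),\qquad|1-\zeta_2|\ge\sqrt\delta\ge\frac1{2m},\qquad|\zeta_1|\ge1-\frac1{T_*}.$$

Take the points $(1,0,0)$ and $(0,1,0)$ with rational shares $p\le\lambda$ and $1-p$. The first coordinate $x_t$ evolves on its own, and its optimal value is $x^*\asymp p/\lambda$. By the mean value theorem, $R_t:=1-x_t/x^*$ satisfies $(\mathcal HR)_t=-\eta c_t\bar R_t$ with $0\le c_t\le p$. Hence
$$|R_t-a_t|\le3(p/\lambda)\,t^2\max_{s<t}|R_s|.$$
Choose $p\asymp\lambda\epsilon_m/m^2$ with a small constant. Since $|a_t|\lesssim1$, induction gives $|R_t-a_t|\le\epsilon_m/2$ for $t\le m+1$. For $t=m$ or $t=m+1$, strong convexity then yields
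$$\tilde L(w_t)-\min\tilde L\gtrsim\lambda\epsilon_m^4/m^4\gtrsim\lambda^5e^{-24m/T_*}\ge\lambda^5\sqrt\varepsilon\ge\varepsilon/\lambda.$$
The second inequality uses $m\le T_*e^{m/T_*}$ and $T_*\le\lambda^{-1/2}$. For small $\lambda$, the error exceeds $\varepsilon$. ∎

### B.4 Stepsizes of order $1/\lambda$ or larger

For these stepsizes the minimizer can be made unstable, as Wu et al. (2025) showed for GD. We must also rule out a lucky trajectory from zero.

**Proposition 12.** *If $\delta>\delta_0$, $\lambda$ is small, and $\varepsilon\le\lambda/100$, then $T(\varepsilon)=\infty$.*

*Proof.* Take the points $(1/2,\pm r,0)$ with shares $1/2\pm p$, where $r\in[1/4,1/2]$ and $p\ge0$ is rational. Write $w_t=(s_t,d_t,0)$.

For $p=0$, we have $d_t=0$ and $s_t$ does not depend on $r$. The minimizer $(s^*,0,0)$ satisfies $\ell''(s^*/2)\ge\frac12|\ell'(s^*/2)|=\lambda s^*$, and $s^*\to\infty$ as $\lambda\to0$. So for small $\lambda$, we have $\eta\ell''\ge96$ on $[s^*/2-1,s^*/2+1]$.

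Suppose that $t_0:=T(\varepsilon)$ is finite. By strong convexity, $\|\bar w_t-w_\lambda\|\le1/2$ for $t>t_0$. For small $p$, both margins at $\bar w_t$ then lie in the interval above. The mean value theorem gives
$$d_{t+1}=d_t+\beta(d_t-d_{t-1})-c_t\bar d_t+f_t,\qquad c_t\ge6,\quad|f_t|\le\eta p.$$
If $|d_t|>\max\{|d_{t-1}|,\eta p\}$, then $|\bar d_t|\ge|d_t|$ and $|d_{t+1}|\ge2|d_t|$. The same condition would then hold at all later steps, making $d$ unbounded. Therefore $|d_t|\le\max\{|d_{t_0}|,\eta p\}$ for all $t>t_0$.

Let $\dot d_t:=\partial_pd_t|_{p=0}$. Dividing by $p$ and letting $p\downarrow0$ gives $|\dot d_t|\le\max\{|\dot d_{t_0}|,\eta\}$. So $\dot d_t$ is bounded uniformly in $t$ and $r$. On the other hand,
$$\dot d_{t+1}=\dot d_t+\beta(\dot d_t-\dot d_{t-1})-\eta\big(\lambda+r^2\ell''(\bar s_t/2)\big)\big((1+\nu)\dot d_t-\nu\dot d_{t-1}\big)+2\eta r|\ell'(\bar s_t/2)|.$$
Hence $\dot d_t/r$ is a polynomial in $r^2$ of degree $t-1$. Its leading coefficient has magnitude
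$$\eta\prod_{i=1}^{t-1}\eta(1+\nu)\ell''(\bar s_i/2).$$
Every factor is positive, and those with $i>t_0$ are at least $96$. By Chebyshev's theorem, a monic polynomial of degree $t-1$ has maximum modulus at least $(3/64)^{t-1}$ on $[1/16,1/4]$. Thus $\max_r|\dot d_t|\to\infty$, a contradiction. ∎

### B.5 Proof of Theorem 3

If $\delta>\delta_0$, Proposition 12 gives $T(\varepsilon)=\infty$. If $\delta\le\delta_0$ and $\tau\le T_*$, so does Proposition 10, because $\min\tilde L\le\ln2$. Proposition 11 covers the remaining case. This proves the first part.

Now suppose that $\min\{\theta,\alpha\lambda\}\ge C_2\sqrt{\lambda\Lambda}$, with $C_2\ge\max\{3/c_*,1/\delta_0\}$. Whenever $\delta\le\delta_0$, Lemma 8 gives $\tau\le T_*$. So one of Propositions 10 and 12 applies, which proves the second part. If also $\eta\lambda\le1/C_2$, then Proposition 10 applies, which proves the third. ∎
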